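# Bayesian reliability of scaling-invariant preference learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaling-invariant relation of Montazery and Wilson prefers one alternative to another if the maximum margin method does so for every scaling of the features and the preference inputs. Such a preference need not follow logically from the inputs, so we ask how probable it is that the user holds it. We show that its posterior probability is at least one half whenever the user is truthful, is more likely to state stronger preferences, and has weights with independent symmetric unimodal priors. Every other preference can be made arbitrarily improbable under these assumptions. The relation is therefore exactly a robust Bayesian dominance relation, both for posterior probability and for expected utility. We also bound the probability of error from above and below, and characterise the marginal priors for which the guarantee holds. Rescaling only the inputs corresponds to spherical priors, whereas rescaling only the features gives no such guarantee.

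*Keywords:* Preference learning; Preference inference; Robust Bayesian analysis

## 1. Introduction

A decision support system often has to compare alternatives about which the user has said nothing. A common approach assumes a linear utility function, and chooses the weight vector that satisfies the user's stated comparisons with maximum margin [1]. The outcome depends on the lengths of the input vectors and on the units of the features. Montazery and Wilson [2–4] remove this dependence by keeping only the conclusions that survive every rescaling of the inputs, of the features, or of both. This gives three relations, $\succcurlyeq^{\rm I}$, $\succcurlyeq^{\rm F}$ and $\succcurlyeq^{\rm I,F}$.

These relations go well beyond deduction. On the two databases of [4, Table 2], even the most cautious of them, $\succcurlyeq^{\rm I,F}$, decides on average 16% and 22% of the test pairs, while logical consistency decides 8% and 12%. The additional conclusions may be false, and invariance does not obviously make them likely. *How probable is it that the user actually holds a scaling-invariant preference?*

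We show that there is a dichotomy. Over a large nonparametric class of Bayesian models, the lower posterior probability of a preference is at least $1/2$ if it belongs to $\succcurlyeq^{\rm I,F}$, and is $0$ otherwise.

The closest earlier work is [4], whose geometric characterisations we use. A link with imprecise probability is raised in [3] and, in terms of linear constraints on probabilities, in [4, Section 10]. Here we consider sets of distributions over the weight vector, as in robust Bayesian analysis [5,6], where block unimodal priors have been studied in [7]. Support vector solutions are well known to be posterior modes for Gaussian priors [8], and Bayes point machines use a posterior mean instead [9]. Chamberlain and Leamer [10] bound the posterior mean in the normal linear model as the prior covariance varies. For a fixed distribution over compatible utility functions, probabilities of preferences are studied in [11].

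The main difficulty is that the relations are defined through modes of Gaussian models, while we need to compare probability masses under non-Gaussian priors. We do this with a volume comparison lemma. Its proof borrows the self-improvement idea behind Ball's inequality for Brascamp–Lieb constants (see [12]).

*Summary of contributions.* The main result, Theorem 5, identifies $\succcurlyeq^{\rm I,F}$ with four forms of Bayesian dominance. Theorem 4 does the same for $\succcurlyeq^{\rm I}$. Theorem 9 bounds the worst-case probability of error in terms of a geometric measure of the strength of a preference. Theorem 12 shows that symmetry and unimodality are exactly the conditions needed on the marginal priors. We also show that the undominated alternatives always include a Bayes choice, whereas the possibly optimal ones need not.

Section 2 defines the relations and the models. Sections 3, 4 and 5 treat the three kinds of rescaling. Section 6 examines the assumptions on the prior, Section 7 considers optimal alternatives, and Section 8 concludes. Proofs omitted from the main text are in the appendix.

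## 2. Preliminaries

### 2.1. Scaling-invariant relations

We use the notation of [4]. The *preference inputs* form a non-empty set $\Lambda=\{\lambda_1,\dots,\lambda_m\}\subseteq\mathbb R^n$, where $\lambda_i$ is the difference between a preferred and a rejected feature vector. Table 1 lists the associated symbols. We always assume that $\Lambda$ is *consistent*, i.e., $\Lambda^>\neq\emptyset$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\Lambda^>$, $\Lambda^*$, $\Lambda^\ge$ | the sets of $w$ such that every $\lambda_i\cdot w$ is $>0$, $\ge0$, $\ge1$, respectively |
| $co(\Lambda)$ | the convex cone generated by $\Lambda$ |
| $\omega^\star_\Lambda$ | the element of $\Lambda^\ge$ with least Euclidean norm |
| $\mathbb R^n_+$ | the vectors with all components strictly positive |
| $\odot$, $\tau^{-1}$ | componentwise product and inverse |
| $\Lambda_{\mathbf t}$ | the rescaled inputs $\{\mathbf t_i\lambda_i : 1\le i\le m\}$ |
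| $e_j$ | the $j$th unit vector |
| $Q(a)$ | the box $\prod_j[-a(j),a(j)]$, for $a\in\mathbb R^n_+$ |

With $\mathbf t$ ranging over $(0,1]^m$ and $\tau$ over $\mathbb R^n_+$, let
$$
\mathrm{SI}(\Lambda)=\{\omega^\star_{\Lambda_{\mathbf t}}\},\qquad
\mathrm{SF}(\Lambda)=\{\omega^\star_{\Lambda\odot\tau}\odot\tau\},\qquad
\mathrm{SIF}(\Lambda)=\{\omega^\star_{\Lambda_{\mathbf t}\odot\tau}\odot\tau\}.
$$
We write $\alpha\succcurlyeq^{\rm I}_\Lambda\beta$ if $u\cdot\alpha\ge u\cdot\beta$ for all $u\in\mathrm{SI}(\Lambda)$. The sets $\mathrm{SF}(\Lambda)$, $\mathrm{SIF}(\Lambda)$ and $\Lambda^\ge$ define $\succcurlyeq^{\rm F}_\Lambda$, $\succcurlyeq^{\rm I,F}_\Lambda$ and the consistency-based relation $\succcurlyeq^{\rm C}_\Lambda$ in the same way. Only $\gamma=\alpha-\beta$ matters, so we usually compare $\gamma$ with $0$.

By a change of variables, $\omega^\star_{\Lambda_{\mathbf t}\odot\tau}\odot\tau$ is the unique minimiser of $\|w\odot\tau^{-1}\|$ over $\Lambda_{\mathbf t}^\ge$. The definitions also give
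$$
\mathrm{SIF}(\Lambda)=\bigcup_{\tau\in\mathbb R^n_+}\mathrm{SI}(\Lambda\odot\tau)\odot\tau. \tag{1}
$$

**Proposition 1** ([4, Proposition 1, Theorems 7 and 25]).

(i) *$\gamma\succcurlyeq^{\rm C}_\Lambda0$ if and only if $\gamma\in co(\Lambda)$.*

(ii) *$\mathrm{SI}(\Lambda)=co(\Lambda)\cap\Lambda^\ge$.*

(iii) *$u\in\mathrm{SIF}(\Lambda)$ if and only if $u\in\Lambda^\ge$ and some $\mu\in co(\Lambda)$ has the same sign ($+$, $-$ or $0$) as $u$ in every component.*

**Example 1.** Let $\Lambda=\{(1,1),(0,1)\}$. Then $co(\Lambda)=\{\mu:0\le\mu(1)\le\mu(2)\}$ and $\mathrm{SIF}(\Lambda)=\{u:u(1)\ge0,\ u(2)\ge1\}$. For $0\le\theta<1$ we have $(1,\theta)\succcurlyeq^{\rm I,F}_\Lambda0$, although some users who agree with both inputs hold the opposite preference.

### 2.2. Bayesian models of the user

**Definition 1** (*Model*). A *model* for $\Lambda$ consists of a prior probability density $p$ on $\mathbb R^n$ and a Borel likelihood $L:\mathbb R^n\to[0,1]$, with $\int pL>0$, such that:

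- $L(w)=0$ for all $w\notin\Lambda^>$;
- $L(w+v)\ge L(w)$ for all $w\in\mathbb R^n$ and $v\in\Lambda^*$.

We write $P$ and $E$ for probability and expectation under the posterior density $pL/\int pL$.

Here $L(w)$ is the probability that a user with weights $w$ would make the statements $\Lambda$. The first condition says that she states no false preference. The second says that increasing the utility differences $\lambda_i\cdot w$ does not make the statements less likely. Plain conditioning on $\Lambda^>$ is one example. In another, she states the $i$th preference when $\lambda_i\cdot w$ exceeds a non-negative threshold, where the thresholds may be different, random and dependent.

**Definition 2** (*Spherical and box models*). A model is *spherical* if $p(w)$ is a non-increasing function of $\|w\|$. It is a *box model* if its prior is a mixture of uniform distributions on boxes $Q(a)$.

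A density on $\mathbb R$ is *symmetric unimodal* if, up to a null set, it is even and non-increasing on $(0,\infty)$. By Khinchin's representation [13], it is then a mixture of uniform densities on intervals centred at $0$. Hence independent symmetric unimodal weights always give a box model. This covers centred Gaussian, Laplace, Cauchy and uniform priors, with any scale for each feature, and all mixtures of such priors.

Given a class of models, there are several senses in which it may support $\gamma$ over $0$.

- **(B1)** In every model, $P(\gamma\cdot w\in S)\ge P(-\gamma\cdot w\in S)$ for all Borel $S\subseteq(0,\infty)$.
- **(B2)** In every model, $P(\gamma\cdot w\ge0)\ge1/2$.
- **(B3)** The infimum of $P(\gamma\cdot w\ge0)$ over the models is positive.
- **(B4)** In every model with $E\|w\|<\infty$, we have $E(\gamma\cdot w)\ge0$.

Condition (B1) says that a gain of any given size is at least as likely as a loss of that size. It implies (B2) and (B4), and (B2) implies (B3).

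## 3. Reliability under rescaling of preference inputs

For $\succcurlyeq^{\rm I}_\Lambda$, a single linear map turns each weight vector that opposes an inferred preference into one that supports it.

**Lemma 2.** *Suppose that $\gamma\succcurlyeq^{\rm I}_\Lambda0$ and $\gamma\notin co(\Lambda)$. There is a linear involution $R$ such that, for all $x\in\Lambda^*$ with $\gamma\cdot x<0$,*
$$
Rx-x\in\Lambda^*,\qquad \|Rx\|\le\|x\|,\qquad \gamma\cdot Rx=-\gamma\cdot x .
$$

In the other direction, a posterior can concentrate at any rescaled maximum margin solution.

**Lemma 3.** *Let $u=\omega^\star_{\Lambda_{\mathbf t}\odot\tau}\odot\tau$. Give the weights independent $N(0,\sigma^2\tau(j)^2)$ priors, and let $L$ be the indicator of $\Lambda_{\mathbf t}^\ge$. Then $E\|w-u\|\to0$ as $\sigma\to0$.*

**Theorem 4.** *For the class of spherical models, each of (B1)–(B4) is equivalent to $\gamma\succcurlyeq^{\rm I}_\Lambda0$.*

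**Proof.** Suppose that $\gamma\succcurlyeq^{\rm I}_\Lambda0$. If $\gamma\in co(\Lambda)$, then $P(\gamma\cdot w<0)=0$ and (B1) holds. Otherwise, Lemma 2 gives $p(Rx)L(Rx)\ge p(x)L(x)$ whenever $x\in\Lambda^*$ and $\gamma\cdot x<0$. A linear involution preserves volume, so integrating over $\{x\in\Lambda^*:-\gamma\cdot x\in S\}$ gives (B1).

If instead $\gamma\cdot u<0$ for some $u\in\mathrm{SI}(\Lambda)$, then Lemma 3 with $\tau=(1,\dots,1)$ shows that (B3) and (B4) both fail. □

## 4. Reliability under rescaling of both features and inputs

This section proves the main result.

**Theorem 5.** *For the class of box models, each of (B1)–(B4) is equivalent to $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$. The same holds for the class of models whose prior makes the weights independent, symmetric and unimodal.*

For Gaussian priors this follows from (1) and Theorem 4. That argument does not extend to general priors, because $R$ need not respect a box. We first find a supporting vector for each opposing one, and then turn this pointwise statement into a comparison of volumes.

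### 4.1. Defining the strength of a preference

**Definition 3** (*Improvement and strength*). We say that $y$ *improves* $x$ if $y-x\in\Lambda^*$ and $|y(j)|\le|x(j)|$ for all $j$. The improvements of $x$ form a compact convex set containing $x$. Let $h_\gamma(x)$ be the maximum of $\gamma\cdot y$ over this set. The *strength* of $\gamma$ is
$$
\kappa(\gamma)=\inf\{h_\gamma(x):x\in\Lambda^*,\ \gamma\cdot x=-1\},
$$
where $\inf\emptyset=\infty$.

An improvement satisfies every input at least as strongly, using weights that are no larger in magnitude. Note that $\kappa(\gamma)=\infty$ exactly when $\gamma\in co(\Lambda)$. The strength never lies strictly between $-1$ and $1$.

**Proposition 6.** *If $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$ then $\kappa(\gamma)\ge1$. Otherwise $\kappa(\gamma)=-1$.*

**Proof.** Suppose that $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$. Take $x\in\Lambda^*$ with $\gamma\cdot x=-1$, and let $C=\{y\in x+\Lambda^*:\gamma\cdot y=1\}$.

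For any $\tau\in\mathbb R^n_+$, (1) gives $\gamma\odot\tau\succcurlyeq^{\rm I}_{\Lambda\odot\tau}0$. The vector $x\odot\tau^{-1}$ lies in $(\Lambda\odot\tau)^*$ and has dot product $-1$ with $\gamma\odot\tau$. In particular, $\gamma\odot\tau\notin co(\Lambda\odot\tau)$. Applying Lemma 2 and multiplying the result by $\tau$, we obtain $y\in C$ with $\|y\odot\tau^{-1}\|\le\|x\odot\tau^{-1}\|$. Hence
$$
\text{for each } b\in\mathbb R^n_+ \text{ there is } y\in C \text{ with } b\cdot(y\odot y)\le b\cdot(x\odot x). \tag{2}
$$

Let $G$ be the set of $z$ such that $z\ge y\odot y$ componentwise for some $y\in C$. This set is non-empty and convex. It is closed, since $C$ is closed and a bound on $z$ gives a bound on $y$.

If $x\odot x\notin G$, separation gives $b\in\mathbb R^n$ and $\delta>0$ with $b\cdot z\ge b\cdot(x\odot x)+\delta$ for all $z\in G$. Since $G$ is upward closed, $b\ge0$. Add $\varepsilon>0$ to each component of $b$, where $\varepsilon\|x\|^2<\delta$. The resulting vector contradicts (2). Thus $x\odot x\in G$, which means that some $y\in C$ improves $x$. So $h_\gamma(x)\ge1$.

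Now suppose that $\gamma\cdot u<0$ for some $u\in\mathrm{SIF}(\Lambda)$. For some $\mathbf t$ and $\tau$, the vector $u$ uniquely minimises $\|w\odot\tau^{-1}\|$ over $\Lambda_{\mathbf t}^\ge$. Any improvement of $u$ is also a minimiser, and so equals $u$. Therefore $h_\gamma(u/|\gamma\cdot u|)=-1$. Since $h_\gamma(x)\ge\gamma\cdot x$ for all $x$, we get $\kappa(\gamma)=-1$. □

### 4.2. Comparing volumes

Call a finite non-empty set $Z$ with $Z=-Z$ a *pattern*. The following lemma needs no convexity.

**Lemma 7.** *Let $A,B\subseteq\mathbb R^d$ be compact. Suppose that every pattern with a translate inside $A$ also has a translate inside $B$. Then $\operatorname{vol}A\le\operatorname{vol}B$.*

**Proof.** The case $d=0$, with counting measure, is trivial. Assume that $d\ge1$ and $\operatorname{vol}A>0$. For compact $C$, write $C\ominus Z=\{x:x+Z\subseteq C\}$. The substitution $(x,z)\mapsto(x+z,x-z)$ gives the standard covariogram identity [14]
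$$
(\operatorname{vol}C)^2=2^d\int\operatorname{vol}(C\ominus\{z,-z\})\,dz .
$$
If $Z$ is a pattern then so is $Z_z=Z+\{z,-z\}$. Applying the identity to $C\ominus Z$ gives
$$
\operatorname{vol}(C\ominus Z)^2=2^d\int\operatorname{vol}(C\ominus Z_z)\,dz. \tag{3}
$$

Let $D$ be the closed ball of radius $\eta>0$ about $0$, and let $B'=B+D$. Define
$$
\rho=\inf\left\{\frac{\operatorname{vol}(B'\ominus Z)}{\operatorname{vol}(A\ominus Z)}\ :\ Z\text{ a pattern},\ \operatorname{vol}(A\ominus Z)>0\right\}.
$$
The pattern $\{0\}$ shows that $\rho$ is finite. If $A\ominus Z$ is non-empty then so is $B\ominus Z$, and hence $B'\ominus Z$ contains a translate of $D$. Also $\operatorname{vol}(A\ominus Z)\le\operatorname{vol}A$. Thus $\rho\ge\operatorname{vol}D/\operatorname{vol}A>0$.

For every pattern $Z$ and every $z$ we have $\operatorname{vol}(B'\ominus Z_z)\ge\rho\operatorname{vol}(A\ominus Z_z)$. Integrating over $z$ and using (3),
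$$
\operatorname{vol}(B'\ominus Z)^2\ge\rho\,\operatorname{vol}(A\ominus Z)^2 .
$$
Taking the infimum of the ratios gives $\rho^2\ge\rho$, so $\rho\ge1$. In particular, $\operatorname{vol}(B+D)\ge\operatorname{vol}A$. Since $B$ is compact, letting $\eta\to0$ completes the proof. □

### 4.3. From improvements to probabilities

The two preceding results fit together because improving the centre of a pattern keeps the whole pattern inside any box $Q(a)$ that contained it.

**Proposition 8.** *Let $k$ be a real number with $0<k\le\kappa(\gamma)$. In every box model, and for every Borel $S\subseteq(0,\infty)$,*
$$
P(\gamma\cdot w\in kS)\ \ge\ k\,P(-\gamma\cdot w\in S). \tag{4}
$$

**Proof.** We may assume that $\gamma\ne0$. After multiplication by $\int pL$, both sides are linear in $p$ and in $L$. Also, $L$ is the integral over $s\in(0,1)$ of the indicators of the sets $\{L>s\}$. So it suffices to prove (4) for Lebesgue measure on $W=Q(a)\cap U$, where $U\subseteq\Lambda^*$ is Borel and $U+\Lambda^*\subseteq U$.

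We can replace $U$ by its closure $\overline U$, which satisfies the same two inclusions. To see this, fix $v\in\Lambda^>$. If $w\in\overline U$ and $\varepsilon>0$, then $w+\varepsilon v-w'\in\Lambda^>$ for any $w'\in U$ close enough to $w$, and so $w+\varepsilon v\in U$. Thus $\overline U\setminus U$ meets each line parallel to $v$ at most once, and has measure zero.

The slices $W_r=\{w\in W:\gamma\cdot w=r\}$ are now compact. Fix $r>0$, and suppose that $x+Z\subseteq W_{-r}$ for a pattern $Z\subseteq\gamma^\perp$. Then $x$ is the midpoint of two points of $W_{-r}$, so $x\in\Lambda^*$ and $\gamma\cdot x=-r$. By homogeneity, $h_\gamma(x)\ge kr$. The improvements of $x$ form a convex set containing $x$, so one of them, $y$, has $\gamma\cdot y=kr$.

For each $z\in Z$ we have $y+z=(x+z)+(y-x)\in U$. Moreover, for each $j$,
$$
|y(j)+z(j)|\le|x(j)|+|z(j)|=\max\{|x(j)+z(j)|,\ |x(j)-z(j)|\}\le a(j).
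$$
Hence $y+Z\subseteq W_{kr}$.

Translate both slices into $\gamma^\perp$. Lemma 7 then gives $\operatorname{vol}W_{kr}\ge\operatorname{vol}W_{-r}$ in dimension $n-1$. Therefore
$$
\int_{kS}\operatorname{vol}W_r\,dr=k\int_S\operatorname{vol}W_{kr}\,dr\ \ge\ k\int_S\operatorname{vol}W_{-r}\,dr ,
$$
which is the required inequality, by Fubini's theorem. □

**Proof of Theorem 5.** If $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$, then Proposition 6 allows us to take $k=1$ in Proposition 8. This gives (B1), and hence the other conditions. Otherwise $\gamma\cdot u<0$ for some $u\in\mathrm{SIF}(\Lambda)$. The models of Lemma 3 belong to both classes, and they show that (B3) and (B4) fail. □

### 4.4. Bounding the probability of error

Strength gives a graded scale between scaling-invariant inference ($\kappa\ge1$) and deduction ($\kappa=\infty$). It controls the worst-case probability of error from both sides.

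**Theorem 9.** *Suppose that $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$ and $\gamma\notin co(\Lambda)$. Then, with the supremum taken over box models,*
$$
\frac1{(1+\kappa(\gamma))^n}\ \le\ \sup P(\gamma\cdot w<0)\ \le\ \frac1{1+\kappa(\gamma)} .
$$

The upper bound is best possible for every value of the strength.

**Example 2.** In Example 1, let $\gamma=(1,\theta)$. If $x\in\Lambda^*$ and $\gamma\cdot x<0$, then $-x(2)\le x(1)<0$, and the best improvement of $x$ is $(-x(1),x(2))$. The ratio $h_\gamma(x)/|\gamma\cdot x|$ is least when $x(1)=-x(2)$, so $\kappa(\gamma)=(1+\theta)/(1-\theta)$.

Take the uniform prior on $[-1,1]^2$, and let $L$ be the indicator of $\{w\in\Lambda^>:w(2)>1-\varepsilon\}$. As $\varepsilon\to0$, the posterior tends to the uniform distribution on the top edge of the square. Hence $P(\gamma\cdot w<0)\to(1-\theta)/2=1/(1+\kappa(\gamma))$.

## 5. Rescaling of features alone

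The relation $\succcurlyeq^{\rm F}$ was typically the most decisive of the three in the experiments of [4]. By Theorem 5, anything it adds to $\succcurlyeq^{\rm I,F}$ is improbable in some box model. With plain conditioning, such a conclusion can even be improbable for all our priors at once.

**Proposition 10.** *For each $\varepsilon\in(0,1)$ there exist $\Lambda\subseteq\mathbb R^2$ and $\gamma$ such that $\succcurlyeq^{\rm F}_\Lambda$ strictly prefers $\gamma$ to $0$, but $P(\gamma\cdot w\ge0)<\varepsilon$ in every spherical or box model whose likelihood is the indicator of $\Lambda^>$.*

**Proof.** Let $\delta=\varepsilon/3$, $\Lambda=\{(2,-1)/\delta,\ (-1,2)\}$ and $\gamma=(\varepsilon-2,1)$. Then $\Lambda^\ge=u+\Lambda^*$, where $u=(1+2\delta,\,2+\delta)/3$. Both $u$ and $\Lambda^*$ lie in the first quadrant, so $u$ minimises every rescaled norm. Thus $\mathrm{SF}(\Lambda)=\{u\}$, and $\gamma\cdot u=2\varepsilon\delta/3>0$.

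On $\Lambda^>$ the slope $s=w(2)/w(1)$ ranges over $(1/2,2)$. Its posterior density is proportional to $1/(1+s^2)$ for a spherical prior, and to $\min\{a(1),a(2)/s\}^2$ for the uniform prior on $Q(a)$. These densities are non-increasing, as are their mixtures. Hence $P(\gamma\cdot w\ge0)=P(s\ge2-\varepsilon)\le2\varepsilon/3$. □

## 6. Characterising the permissible marginal priors

To test the assumptions of Theorem 5, we use the following inputs in $\mathbb R^5$:
$$
\lambda_1=(0,-1,-1,1,0),\qquad\lambda_2=(-1,-1,0,0,1),\qquad\lambda_3=(1,2,1,0,-1). \tag{5}
$$
They are linearly independent, and hence consistent. In the linear coordinates $s_i=\lambda_i\cdot w$, $y=w(2)$ and $x=w(5)$, we have
$$
w=(x-y-s_2,\ \ y,\ \ s_2+s_3-y,\ \ s_1+s_2+s_3,\ \ x). \tag{6}
$$

**Lemma 11.** *For the inputs (5), $e_5\succcurlyeq^{\rm I,F}_\Lambda0$.*

These inputs show that the guarantee extends to no other marginal density, even if only one weight is allowed to have it.

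**Theorem 12.** *For a probability density $f$ on $\mathbb R$, the following are equivalent.*

(i) *$f$ is symmetric unimodal.*

(ii) *For every consistent $\Lambda\subseteq\mathbb R^5$ and every $\gamma\succcurlyeq^{\rm I,F}_\Lambda0$, we have $P(\gamma\cdot w\ge0)\ge1/2$ in every model whose prior has independent weights, with $w(1)$ of density $f$ and the others uniform on intervals centred at $0$.*

Independence cannot simply be dropped either. The prior in the next example is log-concave, invariant under all changes of sign, and non-increasing in each $|w(j)|$.

**Example 3.** Take the inputs (5), with the uniform prior on
$$
\{w:\ |w(1)|+|w(3)|\le2,\ \ |w(2)|\le1,\ \ |w(4)|\le1,\ \ |w(5)|\le\tfrac12\}.
$$
Let $L$ be the indicator of $\{s_1>0,\ s_2>0,\ s_3>1/2\}$. By (6), $s$ ranges over the simplex cut from this set by $s_1+s_2+s_3\le1$. The average of $s_3$ over that simplex is $5/8$.

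For such $s$, and $|x|\le1/2$, we have $|2s_2+s_3-x|\le2$. So the constraint $|w(1)|+|w(3)|\le2$ reduces to $|x+s_3-2y|\le2$, and $y$ ranges over $[(x+s_3)/2-1,\ 1]$. The posterior density of $x$ is therefore proportional to $27/16-x/2$ on $[-1/2,1/2]$. This gives $P(e_5\cdot w\ge0)=25/54<1/2$.

In this example an improvement never lowers the posterior density. So the pointwise comparison of Proposition 6 is not by itself enough for Theorem 5.

## 7. Bayes choices and optimality operators

Let $A\subseteq\mathbb R^n$ be a finite non-empty set of alternatives. As in [4, Section 8], let $UND(A)$ consist of the alternatives not strictly dominated in $A$ under $\succcurlyeq^{\rm I,F}_\Lambda$. Let $PO(A)$ consist of the *possibly optimal* ones, which maximise $u\cdot\alpha$ over $A$ for some $u\in\mathrm{SIF}(\Lambda)$. In this section all models have $E\|w\|<\infty$. A *Bayes choice* is a maximiser of $E(w\cdot\alpha)$ over $A$.

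**Proposition 13.**

(i) *An alternative $\alpha\in A$ is in $UND(A)$ if and only if no $\beta\in A$ has expected utility at least that of $\alpha$ in all box models, and greater in some. In every box model, $UND(A)$ contains a Bayes choice.*

(ii) *If the weights have independent centred Gaussian priors, then every Bayes choice is in $PO(A)$. Conversely, an alternative that is uniquely best for some $u\in\mathrm{SIF}(\Lambda)$ is the unique Bayes choice in some such model.*

For other priors, restricting attention to $PO(A)$ can lose expected utility.

**Example 4.** Let $\Lambda=\{(1,3,-1,-1),\ (1,-1,3,-1),\ (1,-1,-1,3)\}$ and $A=\{0,e_2,e_3,e_4\}$. Every non-zero $\mu\in co(\Lambda)$ has $\mu(2)+\mu(3)+\mu(4)>0$. By Proposition 1(iii), each $u\in\mathrm{SIF}(\Lambda)$ has a positive component among its last three, so $0\notin PO(A)$.

Take the uniform prior on $Q((4,1,1,1))$, and let $L$ be the indicator of $\{w\in\Lambda^>:\max_i\lambda_i\cdot w>17/2\}$. This set contains a neighbourhood of $(4,1,-1,-1)$, so $\int pL>0$. Within the box, $\lambda_1\cdot w>17/2$ forces $w(3)+w(4)<-3/2$, and hence $w(2)+w(3)+w(4)<0$. The last inequality follows in the same way for the other two inputs. By symmetry, $w(2)$, $w(3)$ and $w(4)$ all have negative posterior means. Thus $0$ is the unique Bayes choice.

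## 8. Summary and discussion

Although $\succcurlyeq^{\rm I,F}$ is defined without reference to probability, it consists of exactly the preferences that have probability at least one half in every box model. Rescaling the inputs corresponds to ignorance of the user's thresholds for stating a preference. Rescaling the features corresponds to ignorance of the scales of her weights. Further ignorance about the shapes of the symmetric unimodal priors loses no conclusions. As a consequence, the dominance tests of [4, Section 7.2] decide (B1)–(B4) without any integration, using a linear program in the spherical case.

Two features of the models limit these results. First, the user is assumed to make no false statements. Second, the converse directions use the freedom to vary the likelihood; if the likelihood is known, further preferences may be probable for all the priors. It would be interesting to determine the supremum in Theorem 9 exactly, and to find practical methods for computing $\kappa(\gamma)$, so that a system could report a confidence level with each inference.

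## Appendix

### Results in Section 3

**Proof of Lemma 2.** Let $z\in co(\Lambda)\cap\Lambda^*$. By Proposition 1(ii), $\omega^\star_\Lambda+Nz\in\mathrm{SI}(\Lambda)$ for all $N\ge0$, so $\gamma\cdot z\ge0$. The cones $co(\Lambda)$ and $\Lambda^*$ are polyhedral and dual to each other, so the dual of their intersection is their sum [15, Sections 16 and 19]. Hence $\gamma=\mu+v$ with $\mu\in co(\Lambda)$ and $v\in\Lambda^*$. Since $\gamma\notin co(\Lambda)$, we have $v\neq0$, and so $\gamma\cdot v\ge\|v\|^2>0$.

Define
$$
Rx=x-\frac{2\,\gamma\cdot x}{\gamma\cdot v}\,v .
$$
This is a linear involution, and $\gamma\cdot Rx=-\gamma\cdot x$. Suppose that $x\in\Lambda^*$ and $\gamma\cdot x=-r<0$, and put $s=2r/(\gamma\cdot v)>0$. Then $Rx-x=sv\in\Lambda^*$. Also $v\cdot x=-r-\mu\cdot x\le-r$ and $s\|v\|^2\le2r$. Therefore $\|Rx\|^2-\|x\|^2=s(2v\cdot x+s\|v\|^2)\le0$. □

**Proof of Lemma 3.** Replacing $w$ by $w\odot\tau^{-1}$ and $\Lambda$ by $\Lambda_{\mathbf t}\odot\tau$, we may assume that all scale factors equal $1$, so that $u=\omega^\star_\Lambda$. For $w\in\Lambda^\ge$, minimality of $u$ gives $u\cdot(w-u)\ge0$. Hence $q(w):=\|w\|^2-\|u\|^2\ge\|w-u\|^2$.

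The posterior density on $\Lambda^\ge$ is $e^{-q(w)/(2\sigma^2)}/N_\sigma$, where $N_\sigma$ is a normalising constant. Let $D$ be the unit ball. For $\sigma\le1$, the set $u+\sigma^2(\Lambda^*\cap D)$ lies in $\Lambda^\ge$, and on it $q\le\sigma^2(2\|u\|+1)$. Since $\Lambda^*$ has non-empty interior, $N_\sigma\ge c\sigma^{2n}$ for some constant $c>0$. For any $\delta>0$, it follows that
$$
E\|w-u\|\le\delta+\frac1{c\sigma^{2n}}\int_{\|z\|>\delta}\|z\|\,e^{-\|z\|^2/(2\sigma^2)}\,dz .
$$
The last term tends to $0$ with $\sigma$, and $\delta$ is arbitrary. □

### Results in Section 4

**Proof of Theorem 9.** We have $1\le\kappa(\gamma)<\infty$. The upper bound follows from (4) with $k=\kappa(\gamma)$ and $S=(0,\infty)$.

For the lower bound, take $x\in\Lambda^*$ with $\gamma\cdot x=-1$, and let $\varepsilon>0$. Use the uniform prior on $Q(a)$, where $a(j)=|x(j)|+\varepsilon$, and let $L$ be the indicator of $x+\Lambda^>$. This is a box model. Its posterior is uniform on the convex body $K_\varepsilon=Q(a)\cap(x+\Lambda^*)$, which contains $x$.

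Let $M_\varepsilon\ge1$ be the maximum of $\gamma\cdot w$ on $K_\varepsilon$. Shrinking $K_\varepsilon$ towards $x$ by the factor $1/(1+M_\varepsilon)$ gives a subset of $K_\varepsilon$ on which $\gamma\cdot w\le0$. Hence $P(\gamma\cdot w<0)\ge(1+M_\varepsilon)^{-n}$. As $\varepsilon\to0$, the compact sets $K_\varepsilon$ decrease to the set of improvements of $x$, so $M_\varepsilon\to h_\gamma(x)$. Taking the supremum over $x$ gives the result. □

### Results in Section 6

**Proof of Lemma 11.** Every $\mu\in co(\Lambda)$ satisfies $\mu(5)=-\mu(1)$ and $\mu(3)=\mu(2)-\mu(1)$. Suppose that $u\in\mathrm{SIF}(\Lambda)$ has $u(5)<0$, and take $\mu$ as in Proposition 1(iii). Then $\mu(1)>0$, so $u(1)>0$. From $\lambda_2\cdot u>0$ we get $u(2)<u(5)-u(1)<0$. Hence $\mu(2)<0$, so $\mu(3)<0$ and $u(3)<0$. But then $(\lambda_2+\lambda_3)\cdot u=u(2)+u(3)<0$, which contradicts $u\in\Lambda^\ge$. □

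**Proof of Theorem 12.** Theorem 5 shows that (i) implies (ii). Assume (ii). Let $F$ be the distribution function of $f$, and put
$$
\Delta(c,h)=F(h-c)-2F(-c)+F(-h-c).
$$
We claim that $\Delta(c,h)\ge0$ for all $c,h>0$.

Suppose that $\Delta(c,h)<0$. Choose $\varepsilon\in(0,c/2)$ such that $\Delta(c',h)<0$ whenever $|c'-c|\le2\varepsilon$. Use the inputs (5). Let $w(2)$ and $w(3)$ be uniform on $[-c-\varepsilon,c+\varepsilon]$, let $w(4)$ be uniform on $[-2c,2c]$, and let $w(5)$ be uniform on $[-h,h]$. Let $L$ be the indicator of $\{s_1>0,\ s_2>0,\ s_3>2c-\varepsilon\}$.

By (6), $pL$ is proportional to $f(x-y-s_2)$ when $|x|\le h$ and $(s,y)\in T$, and is zero elsewhere. Here $T$ is defined by
$$
s_1,s_2>0,\quad s_3>2c-\varepsilon,\quad s_1+s_2+s_3\le2c,\quad |y|\le c+\varepsilon,\quad|s_2+s_3-y|\le c+\varepsilon .
$$
The set $T$ has positive volume, because every $s$ satisfying the first three conditions can be combined with every $y\in[c,c+\varepsilon]$. On $T$ we have $0<s_2<\varepsilon$ and $c-2\varepsilon\le y\le c+\varepsilon$, so $|y+s_2-c|\le2\varepsilon$.

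The mass of $pL$ on $\{x\ge0\}$, minus its mass on $\{x<0\}$, is therefore a positive multiple of
$$
\int_T\Delta(y+s_2,h)\,ds\,dy<0 .
$$
So $\int pL>0$ and $P(e_5\cdot w\ge0)<1/2$. By Lemma 11, this contradicts (ii), proving the claim.

The claim says that the continuous function $F$ is midpoint convex on $(-\infty,0]$, so it is convex there. Letting $c\to0$ also gives $F(h)+F(-h)\ge2F(0)$ for all $h>0$.

Reversing the sign of the first feature shows that (ii) holds for the density $x\mapsto f(-x)$ as well. This gives the opposite inequality, $F(h)+F(-h)\le2F(0)$. Thus the distribution is symmetric. Since $F$ is convex on the negative half-line, $f$ is symmetric unimodal. □

### Results in Section 7

**Proof of Proposition 13.** (i) The first statement follows by applying Theorem 5, with (B4), to $\beta-\alpha$ and to $\alpha-\beta$. For the second, let $\alpha$ be a Bayes choice. Since $A$ is finite and the relation is a pre-order, some $\beta\in UND(A)$ satisfies $\beta\succcurlyeq^{\rm I,F}_\Lambda\alpha$. By (B4), $\beta$ is also a Bayes choice.

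(ii) Let $\tau$ be the vector of prior standard deviations. Then $z=w\odot\tau^{-1}$ follows a spherical model for $\Lambda'=\Lambda\odot\tau$. By Proposition 1(ii), every $v\in(\Lambda')^*$ satisfies $v\succcurlyeq^{\rm I}_{\Lambda'}0$, so Theorem 4 gives $v\cdot Ez\ge0$. Hence $Ez\in co(\Lambda')$.

Also $Ez\in(\Lambda')^>$, since $z\in(\Lambda')^>$ almost surely. So a positive multiple of $Ez$ lies in $\mathrm{SI}(\Lambda')$, and by (1) a positive multiple of $Ew$ lies in $\mathrm{SIF}(\Lambda)$. Every Bayes choice is optimal for this vector. The converse follows from Lemma 3, because $A$ is finite. □
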